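# Sharp two-sided parameter bounds and a solvability criterion for the sequential discrepancy principle in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Tikhonov regularization with misfit exponent $p\ge1$, Anzengruber, Hofmann and Mathé proved that the sequential discrepancy principle yields $\alpha\to0$ and $\delta^p/\alpha\to0$ if the equation is solvable, the data are compatible, and exact penalization is excluded. We replace these limits by explicit upper and lower bounds for $\alpha$, which depend on the problem only through one noise-free value function. We keep the usual compactness and semicontinuity conditions, data compatibility, and a discrepancy constant $\tau>1$. The operator may be non-linear, the penalty non-convex, and the exact data need only be approximable by images of elements with finite penalty. The bounds show that $\delta^p/\alpha$ is summable along geometric noise levels if and only if a solution with finite penalty exists, and that $\alpha\to0$ if and only if exact penalization is absent. They are best possible: for each bounded value function there is a single problem in which every grid point strictly between the bounds is selected for suitable data and minimizers.

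*Key words and phrases.* Tikhonov regularization, discrepancy principle, value function, Picard criterion, exact penalization, variational inequalities.

## 1. Introduction

This study determines the *size of the regularization parameter* selected by the sequential version of Morozov's discrepancy principle [15]. Let $F:\operatorname{dom}(F)\subseteq X\to Y$ be a possibly non-linear mapping between Banach spaces, and consider the equation

$$F(x)=y^\dagger . \tag{1.1}$$

The available data $y^\delta$ satisfy

$$\|y^\delta-y^\dagger\|\le\delta \tag{1.2}$$

with known $\delta>0$. For a fixed exponent $1\le p<\infty$ and a penalty $\mathcal R:X\to[0,\infty]$, one minimizes

$$J_{\alpha,y}(x)=\|F(x)-y\|^p+\alpha\mathcal R(x) \tag{1.3}$$

with $y=y^\delta$. The *sequential discrepancy principle* (SDP) selects a point of a geometric grid of parameters at which the residual crosses the level $\tau\delta$, where $\tau>1$.

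The main theorem of Anzengruber, Hofmann and Mathé [1, Thm. 1] states that this choice has the regularization property

$$\alpha(\delta,y^\delta)\to0\qquad\text{and}\qquad \frac{\delta^p}{\alpha(\delta,y^\delta)}\to0\qquad\text{as }\delta\to0, \tag{1.4}$$

which entails convergence of the regularized solutions. It assumes a solution with finite penalty, compatible data, and a veto on exact penalization in the sense of [5]. Discrepancy principles which confine the residual to an interval had been treated in [2, 3]. They need not be feasible for non-linear $F$; see [6] for a recent existence result under a tangential cone condition.

Quantitative information has come mainly from variational inequalities. Hofmann and Mathé [11, Cor. 2] derived from such an inequality a lower bound for $\alpha$, and Flemming [7] showed that some variational inequality holds under general conditions. More is known if $F$ is linear, $\mathcal R$ is convex, $Y$ is a Hilbert space and $p=2$. Variational inequalities are then equivalent to rates for noise-free quantities [8, 10, 13, 14]. Moreover, the residual is then a non-expansive function of the data [14, Cor. 3.5], so that noisy and noise-free discrepancy parameters can be compared directly. That argument is unavailable in the setting of [1], where the residual may jump under arbitrarily small changes of the data. Finally, the work [12] on oversmoothing penalties indicates that the second limit in (1.4) cannot be expected when the solution has infinite penalty.

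Our main result, Theorem 1, bounds $\alpha$ from both sides without convexity, non-linearity conditions, source conditions, or the veto. Solvability is weakened to approximate solvability, and minimization errors up to $\eta\delta^p$ with $\eta<\tau^p-1$ are allowed. One consequence is the relation

$$\int_0^{\bar\delta}\frac{\delta^p}{\alpha(\delta,y^\delta)}\,\frac{d\delta}{\delta}\;\asymp\;\inf_{F(x)=y^\dagger}\mathcal R(x)-\min_{x\in\operatorname{dom}(F)}\mathcal R(x), \tag{1.5}$$

valid whenever the integrand is measurable. Here $\bar\delta$ is an explicit threshold for the noise level, and the constants are explicit and independent of the problem and the noise. Thus the second limit in (1.4) improves to a Dini condition, which characterizes solvability as the Picard criterion does for linear equations. Another consequence is that the veto is necessary, as well as sufficient, for the first limit in (1.4). Theorem 2 shows that our bounds describe, apart from one endpoint, the exact range of the parameter over all solvable problems with a given value function.

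The proofs use the Lagrangian dual of the residual method. That method is studied in [9], and duality for Morozov's principle with linear operators in [4]. Conjugate functions closely related to ours appear in [7, 8, 10]. The point here is that the dual value function is stable under noise even when the minimizers are not, and that its chords enclose $1/\alpha$.

Section 2 contains the assumptions and the properties of the value function. The main result and its sharpness are established in Section 3. Section 4 gives consequences for variational inequalities, and Section 5 supplies the remaining proofs.

## 2. Assumptions and the value function

We first fix the setting. Propositions 1–5 of this section are proved in Section 5.

**Assumption 1** (basic assumptions). *The set $\mathcal D=\{x\in\operatorname{dom}(F)\mid\mathcal R(x)<\infty\}$ is non-empty, and $X$ carries a topology $\tau_X$ such that the following hold.*

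**A1** *Every sequence in $\mathcal D$ on which $\mathcal R$ is bounded has a subsequence which $\tau_X$-converges to an element of $\mathcal D$.*

**A2** *The functionals $\mathcal R$ and $x\mapsto\|F(x)-y\|$, $y\in Y$, are $\tau_X$-sequentially lower semicontinuous on $\mathcal D$.*

**A3** *The element $y^\dagger$ lies in the norm closure of $F(\mathcal D)$.*

We put

$$\mathcal R_{\min}=\inf_{\mathcal D}\mathcal R,\qquad \mathcal R^\dagger=\inf\{\mathcal R(x)\mid x\in\mathcal D,\ F(x)=y^\dagger\},$$

with $\inf\emptyset=\infty$. The subsets of $\mathcal D$ on which these two infima are attained are denoted by $X_{\min}$ and $\mathcal L$. The problem is called *solvable* if $\mathcal R^\dagger<\infty$. We write $\mathcal M_{\alpha,y}$ for the set of minimizers of $J_{\alpha,y}$ over $\mathcal D$. An element $x\in\mathcal D$ is an *$\varepsilon$-minimizer* if $J_{\alpha,y}(x)\le\inf_{\mathcal D}J_{\alpha,y}+\varepsilon$.

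The following facts are standard, cf. [1]. The first follows by the direct method, and the second by comparing the two minimality inequalities.

**Facts 1.**

(a) *The sets $X_{\min}$ and $\mathcal M_{\alpha,y}$ are non-empty. So is $\mathcal L$ if the problem is solvable.*

(b) *If $\alpha<\beta$, $x\in\mathcal M_{\alpha,y}$ and $z\in\mathcal M_{\beta,y}$, then $\|F(x)-y\|\le\|F(z)-y\|$.*

**Assumption 2** (data compatibility). *We have $d:=\operatorname{dist}(y^\dagger,F(X_{\min}))>0$.*

Both assumptions are in force throughout. The extent of exact penalization is measured by

$$\alpha^*=\sup\{\alpha>0\mid \mathcal L\cap\mathcal M_{\alpha,y^\dagger}\ne\emptyset\},\qquad\sup\emptyset:=0. \tag{2.1}$$

**Remark 1.** The basic assumptions of [1] imply Assumption 1 and, in addition, solvability. Their compatibility condition requires $\operatorname{dist}(y^\delta,F(X_{\min}))>\tau\delta$ for small $\delta$, which by (1.2) is equivalent to Assumption 2. Since $d>0$ gives $\mathcal L\cap X_{\min}=\emptyset$, the exact penalization veto of [1] amounts to $\alpha^*=0$. We do not assume it.

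The first proposition adapts [1, Prop. 4] to inexact minimizers.

**Proposition 1.** *Fix $y\in Y$ and $\varepsilon\ge0$. For each $\alpha>0$ let $x_\alpha$ be an $\varepsilon$-minimizer of $J_{\alpha,y}$, with residual $r_\alpha=\|F(x_\alpha)-y\|$. Then*

$$\limsup_{\alpha\to0}r_\alpha^p\le\operatorname{dist}(y,F(\mathcal D))^p+\varepsilon,\qquad \liminf_{\alpha\to\infty}r_\alpha\ge\operatorname{dist}(y,F(X_{\min})).$$

Our main tool is the dual value of the problem of minimizing $\mathcal R$ subject to $\|F(x)-y\|^p\le t^p$, namely

$$V_y(t)=\sup_{\lambda\ge0}\ \inf_{x\in\mathcal D}\big\{\mathcal R(x)+\lambda\big(\|F(x)-y\|^p-t^p\big)\big\},\qquad t\ge0. \tag{2.2}$$

We call $V:=V_{y^\dagger}$ the *value function* of the problem. A function $v$ is said to be *convex (concave) in $t^p$* if $u\mapsto v(u^{1/p})$ is convex (concave).

**Proposition 2.** *Each $V_y:[0,\infty)\to[\mathcal R_{\min},\infty]$ is non-increasing and convex in $t^p$, and*

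$$V_y(\|F(x)-y\|)\le\mathcal R(x),\qquad x\in\mathcal D. \tag{2.3}$$

*The function $V$ is finite and continuous on $(0,\infty)$, equals $\mathcal R_{\min}$ on $[d,\infty)$, and satisfies $\lim_{t\to0}V(t)=V(0)=\mathcal R^\dagger$.*

Noise moves the graph of the value function horizontally by at most the noise level.

**Proposition 3.** *If $\|y-y'\|\le\delta$, then $V_{y'}(t+\delta)\le V_y(t)$ for all $t>0$.*

Next, one-sided information on a residual bounds the parameter by a chord of $V_y$. The size of a possible jump of the residual does not enter.

**Proposition 4.** *Let $x$ be an $\varepsilon$-minimizer of $J_{\alpha,y}$ with residual $r=\|F(x)-y\|$. Let $0<s<t$ and $V_y(s)<\infty$. Then*

$$r\ge t\quad\Longrightarrow\quad V_y(s)-V_y(t)\ge\frac{t^p-s^p-\varepsilon}{\alpha}, \tag{2.4}$$

$$r\le s\quad\Longrightarrow\quad V_y(s)-V_y(t)\le\frac{t^p-s^p+\varepsilon}{\alpha}. \tag{2.5}$$

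The slope of $V$ is described by the *noise-free discrepancy parameter*

$$a(t)=\sup\{\alpha>0\mid \|F(x)-y^\dagger\|\le t\text{ for some }x\in\mathcal M_{\alpha,y^\dagger}\},\qquad t>0.$$

**Proposition 5.** *The function $a$ is positive and non-decreasing, it is finite on $(0,d)$, and $\lim_{t\to0}a(t)=\alpha^*$. Moreover,*

$$\frac{t^p-s^p}{a(t)}\le V(s)-V(t)\le\frac{t^p-s^p}{a(s)},\qquad0<s<t. \tag{2.6}$$

*In particular, $V$ is strictly decreasing on $(0,d]$.*

We end the section with the usual compactness argument, cf. [1, Lemma 1].

**Lemma 1.** *If $x_n\in\mathcal D$ and $\|F(x_n)-y^\dagger\|\to0$, then $\liminf\mathcal R(x_n)\ge\mathcal R^\dagger$. If also $\limsup\mathcal R(x_n)\le\mathcal R^\dagger<\infty$, then every subsequence of $\{x_n\}$ has a further subsequence which $\tau_X$-converges to an element of $\mathcal L$.*

*Proof.* From any subsequence on which $\mathcal R$ is bounded, A1 extracts a further one with a limit $z\in\mathcal D$. By A2 we have $F(z)=y^\dagger$ and $\mathcal R^\dagger\le\mathcal R(z)\le\liminf\mathcal R(x_n)$ along it. Both assertions follow. □

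## 3. The main result and its sharpness

Fix $\tau>1$, $0<q<1$, $\alpha_0>0$ and a tolerance $0\le\eta<\tau^p-1$. Let

$$\Delta_q=\{q^j\alpha_0\mid j\in\mathbb Z\},\qquad \bar\delta=\frac d{\tau+1}.$$

**Definition 1** (sequential discrepancy principle). A number $\alpha\in\Delta_q$ is an *SDP parameter* for $(\delta,y^\delta)$ if there are $\eta\delta^p$-minimizers $x_\alpha^\delta$ of $J_{\alpha,y^\delta}$ and $x_{\alpha/q}^\delta$ of $J_{\alpha/q,y^\delta}$ such that

$$\|F(x_\alpha^\delta)-y^\delta\|\le\tau\delta<\|F(x_{\alpha/q}^\delta)-y^\delta\|. \tag{3.1}$$

For $\eta=0$ this is the rule of [1].

**Lemma 2.** *If $0<\delta<\bar\delta$, then for every selection of $\eta\delta^p$-minimizers along $\Delta_q$ some $\alpha\in\Delta_q$ satisfies (3.1).*

*Proof.* We have $(1+\eta)\delta^p<(\tau\delta)^p$ and $d-\delta>\tau\delta$. By Proposition 1 the residual is therefore below $\tau\delta$ for all small grid points and above $\tau\delta$ for all large ones. □

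To state the bounds, put

$$N(\kappa)=\tau^p-\eta-(1+\kappa)^p,\qquad \kappa_0=(\tau^p-\eta)^{1/p}-1\in(0,\tau-1].$$

The function $N$ is positive on $I_+=(0,\kappa_0)$ and negative on $I_-=(\tau+1,\infty)$. For $\kappa\in I_+\cup I_-$ define

$$Q(\kappa,\delta)=\frac{V(\kappa\delta)-V((\tau+1)\delta)}{N(\kappa)},\qquad h(\kappa)=\frac{\log((\tau+1)/\kappa)}{N(\kappa)},\qquad c(\kappa)=\frac{N(\kappa)}{(\tau+1)^p-\kappa^p}.$$

Then $Q\ge0$, $h>0$ and $c>0$. Finally, let

$$\omega_-(\delta)=\sup_{\kappa\in I_-}Q(\kappa,\delta),\qquad\omega_+(\delta)=\inf_{\kappa\in I_+}Q(\kappa,\delta),\qquad k=\sup_{I_-}h,\qquad K=\inf_{I_+}h,$$

and $\psi(t)=\mathcal R^\dagger-V(t)\in[0,\infty]$ for $t>0$. The constants $k$ and $K$ depend only on $p,\tau,\eta$. They are positive and finite, because $h$ tends to zero at both ends of $I_-$ and to infinity at both ends of $I_+$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For each $0<\delta<\bar\delta$ let $y^\delta$ be any data satisfying (1.2), and let $\alpha(\delta)=\alpha(\delta,y^\delta)$ be any SDP parameter.*

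(a) *We have*

$$\omega_-(\delta)\le\frac{\delta^p}{\alpha(\delta)}\le\frac{\omega_+(\delta)}q. \tag{3.2}$$

*In particular, for all $\kappa_1\in I_+$ and $\kappa_2\in I_-$,*

$$q\,c(\kappa_1)\,a(\kappa_1\delta)\le\alpha(\delta)\le c(\kappa_2)\,a(\kappa_2\delta). \tag{3.3}$$

(b) *For every sequence $\delta_n=\theta^n\delta_0$ with $0<\theta<1$ and $0<\delta_0<\bar\delta$,*

$$\sum_{n=0}^\infty\frac{\delta_n^p}{\alpha(\delta_n)}<\infty\quad\Longleftrightarrow\quad y^\dagger\in F(\mathcal D). \tag{3.4}$$

*If $\alpha(\cdot)$ is measurable, then*

$$k\,\psi((\tau+1)t)\le\int_0^t\frac{\delta^p}{\alpha(\delta)}\frac{d\delta}\delta\le\frac Kq\,\psi((\tau+1)t),\qquad0<t\le\bar\delta. \tag{3.5}$$

*For $t=\bar\delta$ we have $\psi((\tau+1)t)=\mathcal R^\dagger-\mathcal R_{\min}$, which gives (1.5).*

(c) *With $\alpha^*$ from (2.1),*

$$q\,\frac{\tau^p-1-\eta}{(\tau+1)^p}\,\alpha^*\le\liminf_{\delta\to0}\alpha(\delta)\le\limsup_{\delta\to0}\alpha(\delta)\le\alpha^*.$$

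*Thus $\alpha(\delta)\to0$ if and only if $\alpha^*=0$.*

(d) *If the problem is solvable, then $\delta^p/\alpha(\delta)\to0$ and $\mathcal R(x^\delta_{\alpha(\delta)})\to\mathcal R^\dagger$ as $\delta\to0$. Every sequence of noise levels tending to zero has a subsequence along which $x^\delta_{\alpha(\delta)}$ is $\tau_X$-convergent to an element of $\mathcal L$.*

We prove the pointwise bounds and the integral bounds in two propositions, and then collect the remaining assertions.

**Proposition 6.** *Under the assumptions of Theorem 1, the estimates (3.2) and (3.3) hold.*

*Proof.* Write $W=V_{y^\delta}$ and $\alpha=\alpha(\delta)$. Proposition 3, used in both directions, gives

$$W((1+\kappa)\delta)\le V(\kappa\delta)<\infty\quad(\kappa>0),\qquad W(\tau\delta)\ge V((\tau+1)\delta).$$

For $\kappa\in I_+$ apply (2.4) to $x^\delta_{\alpha/q}$, with $s=(1+\kappa)\delta$, $t=\tau\delta$ and $\varepsilon=\eta\delta^p$. This yields

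$$N(\kappa)\frac{q\delta^p}{\alpha}\le W((1+\kappa)\delta)-W(\tau\delta)\le V(\kappa\delta)-V((\tau+1)\delta).$$

For $\kappa\in I_-$ apply (2.5) to $x_\alpha^\delta$, with $s=\tau\delta$ and $t=(1+\kappa)\delta$. This yields

$$|N(\kappa)|\frac{\delta^p}{\alpha}\ge W(\tau\delta)-W((1+\kappa)\delta)\ge V((\tau+1)\delta)-V(\kappa\delta).$$

Dividing by $|N(\kappa)|$ and optimizing over $\kappa$ proves (3.2). By (2.6),

$$Q(\kappa_1,\delta)\le\frac{\delta^p}{c(\kappa_1)a(\kappa_1\delta)},\qquad Q(\kappa_2,\delta)\ge\frac{\delta^p}{c(\kappa_2)a(\kappa_2\delta)},$$

and (3.3) follows. □

**Proposition 7.** *For $0<t\le\bar\delta$ we have*

$$\int_0^t\omega_-(\delta)\frac{d\delta}\delta\ge k\,\psi((\tau+1)t),\qquad\int_0^t\omega_+(\delta)\frac{d\delta}\delta\le K\,\psi((\tau+1)t).$$

*Proof.* The functions $\omega_\pm$ are semicontinuous, hence measurable. For $0<u_1<u_2$ and $0<s<t$, the substitution used for Frullani integrals gives

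$$\int_s^t\big(V(u_1\delta)-V(u_2\delta)\big)\frac{d\delta}\delta=\int_{u_1}^{u_2}\big(V(us)-V(ut)\big)\frac{du}u .$$

As $s\to0$, the right-hand side increases to $\int_{u_1}^{u_2}\psi(ut)\,du/u$, also when $\mathcal R^\dagger=\infty$. This limit lies between $\log(u_2/u_1)\psi(u_1t)$ and $\log(u_2/u_1)\psi(u_2t)$.

Take $(u_1,u_2)=(\kappa,\tau+1)$ for $\kappa\in I_+$, and $(u_1,u_2)=(\tau+1,\kappa)$ for $\kappa\in I_-$. Then $\int_0^tQ(\kappa,\delta)\,d\delta/\delta$ is at most $h(\kappa)\psi((\tau+1)t)$ in the first case, and at least this value in the second. Optimizing over $\kappa$ proves the claim. □

*Proof of Theorem 1.* Part (a) is Proposition 6, and (3.5) follows from (3.2) and Proposition 7.

For (3.4), put $v_n=V((\tau+1)\delta_n)$, so that $v_n$ increases to $\mathcal R^\dagger$. Choose $m\in\mathbb N$ with $\kappa_1=(\tau+1)\theta^m\in I_+$, and let $\kappa_2=(\tau+1)/\theta$. By (3.2),

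$$\frac{v_n-v_{n-1}}{|N(\kappa_2)|}\le\frac{\delta_n^p}{\alpha(\delta_n)}\le\frac{v_{n+m}-v_n}{qN(\kappa_1)},\qquad n\ge1.$$

Both outer terms telescope. Hence the series converges exactly when $\mathcal R^\dagger<\infty$.

For (c), let $\delta\to0$ in (3.3) and use Proposition 5. Then let $\kappa_1\to0$ and $\kappa_2\to\infty$, noting that $c(\kappa_1)\to(\tau^p-1-\eta)/(\tau+1)^p$ and $c(\kappa_2)\to1$.

In (d), $V$ has a finite limit at zero. Thus $\omega_+(\delta)\to0$, and so $\delta^p/\alpha(\delta)\to0$. Comparison with an element of $\mathcal L$, together with (3.1), gives

$$\mathcal R(x^\delta_{\alpha(\delta)})\le\mathcal R^\dagger+(1+\eta)\frac{\delta^p}{\alpha(\delta)},\qquad\|F(x^\delta_{\alpha(\delta)})-y^\dagger\|\le(\tau+1)\delta.$$

Lemma 1 completes the proof. □

**Remark 2.** Parts (c) and (d) contain [1, Thm. 1]. For $\eta=0$, the fact that (d) does not need the veto is already implicit in [1, Remark 4]. The new information lies in (a), (b) and the quantitative converse in (c).

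We turn to sharpness. Call $v:[0,\infty)\to[0,\infty)$ a *profile* if it is continuous, convex in $t^p$, and, for some $d>0$, strictly decreasing on $[0,d]$ and constant on $[d,\infty)$. By Propositions 2 and 5, the value function of every solvable problem is a profile.

**Theorem 2.** *For every profile $v$ there is a solvable problem which satisfies Assumptions 1 and 2, has the value function $v$, and has the following property. For all admissible $\tau,\eta,q,\alpha_0$ and all $0<\delta<\bar\delta$, every $\alpha\in\Delta_q$ with*

$$\omega_-(\delta)\le\frac{\delta^p}\alpha<\frac{\omega_+(\delta)}q \tag{3.6}$$

*is an SDP parameter for some data with $\|y^\delta-y^\dagger\|=\delta$.*

*Proof.* Let $X=\mathbb R$, and let $Y=C([0,2d])^*$ be the space of finite signed measures with the total variation norm. Writing $e_x$ for the unit point mass at $x$, we set

$$F(x)=x\,e_x,\qquad\mathcal R(x)=v(x)\qquad\text{for }x\in\operatorname{dom}(F)=[0,2d],$$

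with $\mathcal R=\infty$ elsewhere and $y^\dagger=0$. Since $F$ is weak\* continuous, Assumption 1 holds, and so do the basic assumptions of [1]. We have $\|F(x)\|=x$ and $X_{\min}=[d,2d]$, so Assumption 2 holds with the given $d$. By (2.3), $V\le v$. The supporting lines of $u\mapsto v(u^{1/p})$ give the reverse inequality, so $V=v$.

We use the data $y_s=\delta e_s$, $s\in[0,2d]$. For these,

$$\|F(x)-y_s\|=\begin{cases}x+\delta,&x\ne s,\\|s-\delta|,&x=s.\end{cases}$$

Put $\varepsilon=\eta\delta^p$ and, for $\gamma>0$,

$$G_\gamma(x)=(x+\delta)^p+\gamma v(x),\qquad H_\gamma(s)=|s-\delta|^p+\gamma v(s).$$

Let $t_\gamma$ minimize $G_\gamma$ on $[0,2d]$, with minimum $g_\gamma$. Suppose that

$$g_\gamma\le H_\gamma(s)\le g_\gamma+\varepsilon. \tag{3.7}$$

Then $s$ is an $\varepsilon$-minimizer of $J_{\gamma,y_s}$, and $t_\gamma$ is an exact minimizer with residual $t_\gamma+\delta$. This includes the case $s=t_\gamma$, in which (3.7) forces $s=0$ because $H_\gamma<G_\gamma$ on $(0,2d]$.

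Let $\alpha$ satisfy (3.6), and put $\beta=\alpha/q$ and $b=(\tau+1)\delta<d$. We shall use the identity

$$H_\gamma(b)-G_\gamma(\kappa\delta)-\varepsilon=N(\kappa)\delta^p-\gamma\big(v(\kappa\delta)-v(b)\big). \tag{3.8}$$

At least one of the following cases occurs.

*Case 1: $t_\alpha\le(\tau-1)\delta<t_\beta$.* Since $J_{\gamma,y_0}=G_\gamma$, condition (3.1) holds for the data $y_0$.

*Case 2: $t_\alpha>(\tau-1)\delta$.* Take $\gamma=\alpha$ and $\kappa=t_\alpha/\delta$ in (3.8). Then $N(\kappa)<0$. If $\kappa\le\tau+1$, the right-hand side is negative by monotonicity of $v$. Otherwise it equals $N(\kappa)(\delta^p-\alpha Q(\kappa,\delta))$, which is non-positive by (3.6). Hence $H_\alpha(b)\le g_\alpha+\varepsilon$.

As $H_\alpha(0)=G_\alpha(0)\ge g_\alpha$, continuity gives $s\in[0,b]$ satisfying (3.7) with $\gamma=\alpha$. For the data $y_s$ take $x_\alpha^\delta=s$, whose residual is $|s-\delta|\le\tau\delta$. The exact minimizer $t_\alpha$ has residual greater than $\tau\delta$. By Facts 1(b), so has every element of $\mathcal M_{\beta,y_s}$. Thus (3.1) holds.

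*Case 3: $t_\beta\le(\tau-1)\delta$.* Take $\gamma=\beta$ and $\kappa=t_\beta/\delta$ in (3.8). If $\kappa\ge\kappa_0$, then $N(\kappa)\le0$ and $v(\kappa\delta)>v(b)$, so the right-hand side is negative. If $\kappa<\kappa_0$, it equals $N(\kappa)(\delta^p-\beta Q(\kappa,\delta))$, which is negative by (3.6). Here the inequality $Q(\kappa,\delta)\ge\omega_+(\delta)$ extends to $\kappa=0$ by continuity. Hence $H_\beta(b)<g_\beta+\varepsilon$.

Since $2\delta<d$, we also have $H_\beta(2d)\ge G_\beta(d)\ge g_\beta$. Therefore some $s\in(b,2d]$ satisfies (3.7) with $\gamma=\beta$. For the data $y_s$ take $x^\delta_\beta=s$, whose residual is $s-\delta>\tau\delta$. The exact minimizer $t_\beta$ has residual at most $\tau\delta$. By Facts 1(b), so has every element of $\mathcal M_{\alpha,y_s}$. Again (3.1) holds. □

**Remark 3.** The space of measures serves to treat all noise levels with one problem. For a single pair $(\delta,\alpha)$ the same proof works with $Y=\mathbb R$, $F(x)=x$, $y^\delta=-\delta$, and $\mathcal R(x)=v(|x|)$ on $[0,2d]\cup\{-s\}$, $\mathcal R=\infty$ elsewhere. So (3.2) cannot be improved by geometric assumptions on $Y$ alone.

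The constants in the integral bounds are also optimal, up to the grid ratio.

**Corollary 1.** *Even for $t=\bar\delta$, the estimate (3.5) fails for some solvable problem if $k$ is replaced by a number greater than $k/q$, or if $K/q$ is replaced by a number smaller than $K$.*

*Proof.* For $\delta<\bar\delta$ we have $\omega_-(\delta)>0$ by Proposition 5. Also $\omega_-\le\omega_+$, since (3.2) holds for every $q<1$. In the problem of Theorem 2, each of the conditions

$$\omega_-(\delta)\le\frac{\delta^p}{\alpha}<\frac{\omega_-(\delta)}q,\qquad\qquad\omega_+(\delta)\le\frac{\delta^p}{\alpha}<\frac{\omega_+(\delta)}q \tag{3.9}$$

therefore determines a unique grid point. It is an SDP parameter for suitable data and depends measurably on $\delta$.

For $L>0$ consider the profile

$$v(t)=\int_{\min\{t,1\}}^1\min\{1,(e^Lu)^p\}\frac{du}u,$$

for which $d=1$ and $\mathcal R^\dagger-\mathcal R_{\min}=L+1/p$. Bounding the minimum in the integrand by either of its entries gives $\omega_-(\delta)\le\min\{k,(e^L\delta)^p/p\}$.

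Next fix $\kappa_1\in I_+$ so small that $\ell:=\log((\tau+1)/\kappa_1)\ge KN(0)$, and let $e^{-L}/\kappa_1\le\delta<\bar\delta$. For $\kappa_1\le\kappa<\kappa_0$ we have $Q(\kappa,\delta)=h(\kappa)\ge K$. For $\kappa<\kappa_1$ we have $Q(\kappa,\delta)\ge\ell/N(0)\ge K$. Consequently

$$\int_0^{\bar\delta}\omega_-(\delta)\frac{d\delta}\delta\le kL+\frac1{p^2},\qquad\int_0^{\bar\delta}\omega_+(\delta)\frac{d\delta}\delta\ge K(L-\ell).$$

Use the parameters from (3.9) and let $L\to\infty$. □

Two examples conclude the section. The first shows that the Dini condition cannot be strengthened even for classical Tikhonov regularization. The second shows that (1.4) alone does not detect solvability. As usual, an *index function* is a continuous, strictly increasing function on $[0,\infty)$ which vanishes at zero.

**Example 1.** Let $p=2$, and let $\chi$ be an index function with $\int_0^1\chi(t)\,dt/t<\infty$. Fix $\kappa\in I_-$ and put

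$$w_n=16\kappa^2c(\kappa)\big(\chi(2^{-n})+2^{-n}\big),\qquad\sigma_n=2^{-n}w_n^{-1/2},\qquad n\ge1.$$

Then $\sum w_n<\infty$ and $\sigma_n\to0$. On $X=Y=\ell^2$, with the weak topology as $\tau_X$, take $F=\operatorname{diag}(\sigma_n)$, $\mathcal R(x)=\|x\|^2$ and $y^\dagger=(2^{-n})_n$. The problem has the solution $(\sqrt{w_n})_n$.

The noise-free residual is at least $2^{-n}\alpha/(\alpha+\sigma_n^2)$ for each $n$. Hence $a(t)\le\sigma_n^2$ for $t<2^{-n-1}$. For small $\delta$ choose $n$ with $2^{-n-2}\le\kappa\delta<2^{-n-1}$. Then (3.3) gives, for all data,

$$\frac{\delta^2}{\alpha(\delta)}\ge\frac{\delta^2\,4^nw_n}{c(\kappa)}\ge\chi(2^{-n})\ge\chi(\delta).$$

Together with (3.4), this shows that an index function is a lower bound for $\delta^2/\alpha(\delta)$ near zero in some solvable problem if and only if it satisfies the Dini condition. For instance, the order $\alpha\asymp\delta^2\log(1/\delta)$ obeys (1.4), but the SDP never produces it for a solvable problem.

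**Example 2.** Let $X=Y=\mathbb R$, $F(x)=x$ and $y^\dagger=0$. Let $\mathcal R(x)=\log(1+\log(1/x))$ on $(0,1]$, and $\mathcal R=\infty$ elsewhere. Assumptions 1 and 2 hold, and the problem is not solvable. Since $\mathcal R$ is decreasing and convex in $t^p$ on $(0,1]$, it coincides there with $V$. Thus $\omega_+(\delta)\to0$ and $\alpha^*=0$, so (1.4) holds for all data, although the series in (3.4) diverges.

## 4. Consequences for the parameter under variational inequalities

In this section the problem is solvable. Let $\varphi$ be an index function which is concave in $t^p$; this includes all concave index functions. We consider the inequality

$$\mathcal R^\dagger-\mathcal R(x)\le\varphi(\|F(x)-y^\dagger\|)\qquad\text{for all }x\in\mathcal D, \tag{4.1}$$

used in [10, 13]. It follows from the variational inequalities with a non-negative error measure in [1, 11], provided these hold on $\{x\in\mathcal D\mid\mathcal R(x)\le\mathcal R^\dagger\}$. The next result shows that the SDP parameters, for any one family of data, determine up to a constant which inequalities (4.1) are valid.

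**Proposition 8.** *In the situation of Theorem 1, let the problem be solvable.*

(a) *If (4.1) holds, then*

$$\alpha(\delta)\ge q\,(\tau^p-1-\eta)\,\frac{\delta^p}{\varphi((\tau+1)\delta)},\qquad0<\delta<\bar\delta. \tag{4.2}$$

(b) *Let $\alpha(\cdot)$ be measurable. Then (4.1) holds with some positive multiple of $\varphi$ if and only if*

$$\int_0^t\frac{\delta^p}{\alpha(\delta)}\frac{d\delta}\delta=\mathcal O(\varphi(t))\qquad\text{as }t\to0. \tag{4.3}$$

(c) *Let $0<\mu\le p$. Then $\alpha(\delta)\asymp\delta^{p-\mu}$ as $\delta\to0$ if and only if $\psi(t)\asymp t^\mu$ as $t\to0$.*

*Proof.* We first show that (4.1) is equivalent to $\psi\le\varphi$. One direction is (2.3). For the other, fix $t>0$ and choose $\lambda\ge0$ with $\varphi(r)\le\varphi(t)+\lambda(r^p-t^p)$ for all $r\ge0$. Inserting this $\lambda$ and (4.1) into (2.2) gives $V(t)\ge\mathcal R^\dagger-\varphi(t)$.

Letting $\kappa\to0$ in the definition of $\omega_+$ gives

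$$\omega_+(\delta)\le\frac{\psi((\tau+1)\delta)}{\tau^p-1-\eta}, \tag{4.4}$$

which proves (a).

In (b), the necessity of (4.3) follows from (3.5) and $\varphi((\tau+1)t)\le(\tau+1)^p\varphi(t)$. Conversely, (4.3) and (3.5) give $\psi\le C\varphi$ near zero. Since $\psi$ is bounded, this holds everywhere with a larger $C$.

For (c), suppose that $c_1t^\mu\le\psi(t)\le c_2t^\mu$ near zero, with $c_1>0$. Choose $\kappa\in I_-$ with $c_1\kappa^\mu>c_2(\tau+1)^\mu$. Then $\omega_-(\delta)\ge Q(\kappa,\delta)\ge c_3\delta^\mu$ for small $\delta$ and some $c_3>0$, while (4.4) gives $\omega_+(\delta)=\mathcal O(\delta^\mu)$. Now apply (3.2). Conversely, let $\delta^p/\alpha(\delta)\asymp\delta^\mu$. By (3.2), positive multiples of $\delta^\mu$ bound $\omega_-$ from above and $\omega_+$ from below near zero. Proposition 7 then yields $\psi(t)\asymp t^\mu$. □

**Remark 4.** For $\eta=0$ and $\Phi(t)=t^p/\varphi(t)$, the bound of [11, Cor. 2], restated in [1, Prop. 10], and the bound (4.2) read, respectively,

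$$\alpha\ge\frac{q(\tau^p-1)}{2^{p-1}(\tau^p+1)}\,\Phi((\tau-1)\delta),\qquad\qquad\alpha\ge\frac{q(\tau^p-1)}{(\tau+1)^p}\,\Phi((\tau+1)\delta).$$

The second implies the first, since $\Phi$ is non-decreasing and $(\tau+1)^p\le2^{p-1}(\tau^p+1)$. The integral bound (4.3) carries further information. If $\varphi(t)=\log^{-\nu}(1/t)$ near zero, with $\nu>0$, then $\int_0^t\varphi(\delta)\,d\delta/\delta$ is not $\mathcal O(\varphi(t))$. Hence $\Phi(\delta)$ is not the true order of $\alpha(\delta)$ for any problem satisfying such a logarithmic inequality.

Our estimates hold at each fixed noise level, so $\tau$ may depend on $\delta$. For Hölder-type inequalities this identifies exactly how fast $\tau$ may approach one.

**Proposition 9.** *Let $\eta=0$, $0<\mu\le p$ and $\tau=\tau(\delta)\in(1,2]$. Consider the solvable problems satisfying Assumptions 1 and 2 and (4.1) with a multiple of $t^\mu$. The limit $\delta^p/\alpha(\delta)\to0$ holds for all these problems, all data and all SDP parameters if and only if*

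$$\frac{\delta^\mu}{\tau(\delta)-1}\to0\qquad\text{as }\delta\to0.$$

*Proof.* Note that $\tau-1\le\tau^p-1\le p2^{p-1}(\tau-1)$. Sufficiency then follows from (4.2).

For necessity, apply Theorem 2 to $v(t)=\max\{1-t^\mu,0\}$. The resulting problem does not depend on $\tau$, and it satisfies (4.1) with $\varphi(t)=t^\mu$. Since $I_+\subseteq(0,1)$ and $\tau+1>2$, we have

$$\omega_+(\delta)\ge\frac{(2^\mu-1)\,\delta^\mu}{\tau^p-1},\qquad 0<\delta<\tfrac13 .$$

By (3.9), suitable data admit an SDP parameter with $\delta^p/\alpha\ge\omega_+(\delta)$. □

## 5. Proofs of Propositions 1–5

*Proof of Proposition 1.* For every $z\in\mathcal D$,

$$r_\alpha^p+\alpha\mathcal R(x_\alpha)\le\|F(z)-y\|^p+\alpha\mathcal R(z)+\varepsilon .$$

Letting $\alpha\to0$ and then taking the infimum over $z$ gives the first claim. Taking $z\in X_{\min}$ and dividing by $\alpha$ shows that $\mathcal R(x_\alpha)\to\mathcal R_{\min}$ as $\alpha\to\infty$. Choose $\alpha_n\to\infty$ realizing $\liminf r_\alpha$. By A1, a subsequence of $\{x_{\alpha_n}\}$ has a limit $\bar x\in\mathcal D$. By A2, $\bar x\in X_{\min}$ and $\|F(\bar x)-y\|\le\liminf r_\alpha$. □

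*Proof of Proposition 2.* As a function of $t^p$, $V_y$ is a supremum of non-increasing affine functions, one of which is the constant $\mathcal R_{\min}$. Using $x$ as a competitor in (2.2) with $t=\|F(x)-y\|$ gives (2.3).

By (2.3) and A3, $V$ is finite on $(0,\infty)$, and hence continuous there by convexity. Applying (2.3) to elements of $X_{\min}$ shows that $V(t)=\mathcal R_{\min}$ for $t>d$, and by continuity for $t=d$.

Interchanging two suprema gives $\lim_{t\to0}V(t)=V(0)$, and (2.3) gives $V(0)\le\mathcal R^\dagger$. For the reverse inequality we may assume $V(0)<\infty$. Elements $x_n\in\mathcal M_{1/n,y^\dagger}$ satisfy

$$\mathcal R(x_n)+n\|F(x_n)-y^\dagger\|^p\le V(0),$$

so Lemma 1 yields $\mathcal R^\dagger\le V(0)$. □

*Proof of Proposition 3.* The function $u\mapsto(u^{1/p}+\delta)^p$ is concave on $[0,\infty)$, since its derivative $(1+\delta u^{-1/p})^{p-1}$ is non-increasing. With $m=(1+\delta/t)^{p-1}$, its tangent at $u=t^p$ gives

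$$(r+\delta)^p-(t+\delta)^p\le m\,(r^p-t^p),\qquad r\ge0.$$

By the triangle inequality we obtain, for all $x\in\mathcal D$ and $\lambda\ge0$,

$$\mathcal R(x)+\lambda\big(\|F(x)-y'\|^p-(t+\delta)^p\big)\le\mathcal R(x)+m\lambda\big(\|F(x)-y\|^p-t^p\big).$$

Take the infimum over $x$ and then the supremum over $\lambda$. □

*Proof of Proposition 4.* By (2.3), $V_y(r)\le\mathcal R(x)<\infty$. The choice $\lambda=1/\alpha$ in (2.2) shows that, for every $u\ge0$,

$$V_y(u)\ge\mathcal R(x)+\frac{r^p-u^p-\varepsilon}\alpha\ge V_y(r)+\frac{r^p-u^p-\varepsilon}\alpha. \tag{5.1}$$

If $r\ge t$, then convexity and (5.1) with $u=s$ give

$$\frac{V_y(s)-V_y(t)}{t^p-s^p}\ge\frac{V_y(s)-V_y(r)}{r^p-s^p}\ge\frac1\alpha\Big(1-\frac\varepsilon{r^p-s^p}\Big)\ge\frac1\alpha\Big(1-\frac\varepsilon{t^p-s^p}\Big).$$

If $r\le s$, then convexity and (5.1) with $u=t$ give

$$\frac{V_y(s)-V_y(t)}{t^p-s^p}\le\frac{V_y(r)-V_y(t)}{t^p-r^p}\le\frac1\alpha\Big(1+\frac\varepsilon{t^p-r^p}\Big)\le\frac1\alpha\Big(1+\frac\varepsilon{t^p-s^p}\Big).$$

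These are (2.4) and (2.5). □

*Proof of Proposition 5.* Monotonicity is clear. Positivity, and finiteness on $(0,d)$, follow from Proposition 1 with $y=y^\dagger$ and $\varepsilon=0$.

If $\alpha>a(t)$, then every element of $\mathcal M_{\alpha,y^\dagger}$ has residual greater than $t$. Applying (2.4) and letting $\alpha$ decrease to $a(t)$ gives the left inequality in (2.6), which is trivial if $a(t)=\infty$. The right inequality follows from (2.5), applied to each $\alpha$ in the set defining $a(s)$.

It remains to identify $a_0=\lim_{t\to0}a(t)<\infty$. Elements of $\mathcal L$ have residual zero, so $a_0\ge\alpha^*$. If $a_0=0$, we are done. Otherwise, letting $s\to0$ in (2.6) gives $\mathcal R^\dagger\le V(t)+t^p/a_0$ for $t>0$, and this also holds for $t=0$. Hence the problem is solvable, and (2.3) implies

$$a_0\mathcal R^\dagger\le\|F(x)-y^\dagger\|^p+a_0\mathcal R(x)\qquad\text{for all }x\in\mathcal D.$$

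Thus $\emptyset\ne\mathcal L\subseteq\mathcal M_{a_0,y^\dagger}$, and so $\alpha^*\ge a_0$. □

## Conclusion

Under Assumptions 1 and 2 and for $\tau>1$, the parameter of the sequential discrepancy principle is enclosed by difference quotients of a noise-free value function. Among solvable problems with a given value function, the enclosure is exact apart from one endpoint. It also separates the roles of the hypotheses in [1]. The exact penalization veto is equivalent to $\alpha\to0$, whereas the existence of a solution with finite penalty is equivalent to the summability of $\delta^p/\alpha$ along geometric noise levels.
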